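# The Price of Truthfulness for Budget-Limited Crowdsensing: Optimal Ratios for Off-Line and On-Line Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In budget-limited crowdsensing, an assigner hires at least $K$ of $N$ strategic workers in each time slot until its budget is spent. Mechanisms for unknown workers are usually judged by their regret against a second-price baseline that is taken to be nearly optimal. We ask what fraction of the optimal reward a truthful mechanism can in fact guarantee. Let $\kappa=b_{\max}/b_{\min}$ be the range of the costs. The approximation ratio of the off-line baseline is exactly $\kappa$, however large the crowd is. We determine the best possible ratio up to absolute constants for all $N$, $K$ and $\kappa$, both off-line and on-line with i.i.d. pools of workers, and we find it exactly at the extremes. Without spare workers, the off-line ratio is $1+K\ln(1+(\kappa-1)/K)$. As the crowd grows, the on-line ratio tends, for every $K$, to

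$$G(\kappa)=\max_{1\le p\le\kappa}\frac{p}{p-\kappa\ln\left(1+\frac{p-1}{\kappa}\right)}=\sqrt{\kappa/2}+O(1).$$

The off-line ratio has the same limit when $K$ and $N/K$ both grow. The upper bounds hold when the workers' qualities must be learned from their contexts, and the lower bounds hold even when the qualities are known.

## I. Introduction

A crowdsensing platform buys data from workers whose costs are private and whose sensing abilities are uncertain. Because a single report is unreliable, it needs at least $K$ workers in each time slot. Li, Chai, Yang, Hu and Duan [1] formulate the resulting reward maximization as the *budget-limited $K$-Worker INcentive* ($K$-WIN) problem. Their *Context-Aware CMAB-based Incentive* (CACI) mechanisms learn one quality per hypercube of a context space, so the cost of learning does not grow with the crowd.

The CACI mechanisms are designed to track a baseline that knows the qualities, ranks the workers by quality-to-bid ratio and pays second prices. This target is justified in [1] by an analogy with the knapsack problem, which suggests an approximation ratio of $2$. The analogy overlooks the rents that truthfulness requires. If $K$ workers are cheap and all the others are expensive, the baseline pays the highest price for every sample. It is therefore unclear how well $K$-WIN can be solved at all, and whether a massive crowd helps when almost all of its members may be expensive and useless.

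In this paper, we answer both questions. Spare workers help even when they are useless, because they let the assigner turn down a good worker and still fill the slot. Normalize the costs to $[1,\kappa]$. A random reserve price of order $w$ limits the rent per position to order $w$. Filling the resulting vacancies at price $\kappa$ costs order $\kappa/w$ times the cost of the optimal team. Balancing the two gives $\sqrt\kappa$. Off-line, the assigner can also shorten the campaign when bids rise, which reduces the rents further.

Our contributions are as follows. Write

$$m=N-K,\qquad D=\frac{\kappa(N+1)}{m+1},\qquad \Lambda=\min\{\kappa,\sqrt D\},\qquad \Gamma_K(u)=1+K\ln\Big(1+\frac{u-1}{K}\Big).$$

- We show that the optimal off-line ratio is $\Theta(\Gamma_K(\Lambda))$. It equals $\Gamma_K(\kappa)$ when $N=K$ or $K=1$.
- We show that the optimal on-line ratio is $\Theta(\Lambda+\kappa/(m+1))$.
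- We identify the exact limit $G(\kappa)$ for massive crowds. In that limit, no truthful $2$-approximation exists once $\kappa\ge 2.85$.
- Our mechanisms attain these ratios with unknown qualities, up to an additive loss that is sublinear in the budget.

Sec. II reviews related work and Sec. III states the problems. Sec. IV evaluates the baselines. Secs. V and VI treat the off-line and on-line settings, Sec. VII gives numerical values, and Sec. VIII concludes. Supporting proofs are in the appendices.

## II. Related Work

Truthful bandit mechanisms were studied in [2], [3], and were brought to budgeted worker recruitment in [4], [5], [1]. These works bound the regret against a benchmark that knows the qualities. We borrow their bid-independent exploration and the context partition of [1]. The new part of our work is the auction that follows the exploration.

Comparison with the full-information optimum is standard in budget-feasible mechanism design [6]. Anari, Goel and Nikzad [7] obtain the optimal ratio $e/(e-1)$ in large markets with a logarithmic allocation curve. Chan and Chen [8] prove a $\ln n$ lower bound and a $1+\ln n$ upper bound for buying up to $n$ units from one seller. Our off-line result for $K=1$ is essentially their argument for a bounded cost range. Neither model requires a minimum number of simultaneous hires, and this requirement is the source of our ratios that are polynomial in $\kappa$.

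Random prices with logarithmic distributions are optimal in robust monopoly pricing [9], [10]. Anunrojwong, Balseiro and Besbes [11] show that robust single-item auctions should also allocate at random among low bidders; see [12] for several units. Our on-line mechanism uses both ideas. Those works concern a seller who may keep its goods, whereas our buyer must fill every position, faces heterogeneous qualities and has a budget. A square root of the cost range also appears in the price of anarchy of capped first-price procurement [13], which is a different quantity. To our knowledge, the optimal truthful ratio of $K$-WIN has not been determined before.

## III. System Model and Problem Description

### A. Off-Line System Model

We use the model of [1], scaled so that costs $c_i$ and bids $b_i$ lie in $[1,\kappa]$, with $\kappa>1$. Worker $i$ has an observed context $s_i\in[0,1]^M$. Each hire of $i$ yields an independent Bernoulli reward with mean $\mu_i=\mu(s_i)$. The unknown function $\mu$ satisfies $|\mu(s)-\mu(s')|\le L\|s-s'\|^\alpha$, where $L>0$ and $0<\alpha\le1$. For a set $S$, we write $\mu(S)=\sum_{i\in S}\mu_i$, and likewise for other quantities.

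In each slot, the assigner either hires at least $K$ distinct workers or ends the campaign for good. Each hire is paid an amount in $[1,\kappa]$, and the total never exceeds $B$.

Let $X_i(\mathbf b)$ and $P_i(\mathbf b)$ be the expected number of hires of $i$ and the expected total payment to $i$. A mechanism is *truthful* if $b_i=c_i$ maximizes $P_i-c_iX_i$ for all $\mathbf b_{-i}$. It is *individually rational* if this maximum is nonnegative. The slot-by-slot conditions of [1] imply these, so our lower bounds also apply under the definitions of [1]. We use the standard characterization.

**Lemma 1** ([14], [15]). *In a truthful, individually rational mechanism, $X_i$ and $P_i$ are nonincreasing in $b_i$, and*

$$P_i(\mathbf b)\ge b_iX_i(\mathbf b)+\int_{b_i}^{\kappa}X_i(u,\mathbf b_{-i})\,du.\tag{1}$$

*Conversely, if every $X_i$ is nonincreasing in $b_i$ and (1) holds with equality, the mechanism is truthful and individually rational.*

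### B. Off-Line Problem Formulation

Let $\lambda=\max_{|S|=K}\mu(S)/c(S)$. Larger teams are no better, since removing a member with the lowest $\mu_i/c_i$ does not lower the quotient. Hence no individually rational mechanism earns more than $\lambda B$.

For any given instance, a truthful mechanism tailored to it earns at least $\lambda B-K$. It offers the members of an optimal team their costs, and stops if one of them bids more. Thus $\lambda B$ is the optimal value of $K$-WIN up to rounding.

**Definition 1.** A mechanism has *ratio* $\gamma$ if its expected reward is at least $\lambda B/\gamma-o(B)$ as $B\to\infty$, uniformly over instances with given $N,K,\kappa,L,\alpha,M$. We denote by $\gamma_{\rm off}$ the infimum of the ratios of truthful, individually rational mechanisms.

### C. On-Line Problem Formulation

Each slot brings a new pool of $N$ workers, who stay for that slot only. The pools are i.i.d. from an unknown distribution, under which contexts and costs may be arbitrarily correlated. Truthfulness and individual rationality are required in every slot, given the history.

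Now $\lambda$ is the maximum of $\mathbb E\,\mu(S)/\mathbb E\,c(S)$ over all rules that choose at least $K$ workers from a pool. Equivalently,

$$\mathbb E\max_{|S|\ge K}\big(\mu(S)-\lambda c(S)\big)=0.\tag{2}$$

This is the best long-run reward per unit of budget for an assigner who knows the costs and qualities. We define $\gamma_{\rm on}$ as in Definition 1.

## IV. Baseline Mechanisms

The baselines of [1] hire the $K$ workers with the largest $\mu_i/b_i$. They pay $\min\{\mu_i/\rho,\kappa\}$, where $\rho$ is the $(K+1)$-th largest quotient. The CACI mechanisms do the same with estimated qualities, and pay $\kappa$ while exploring.

**Proposition 1.** *For $N>K$, none of these four mechanisms has ratio below $\kappa$. The off-line baseline has ratio exactly $\kappa$.*

*Proof.* Give all workers the same context and quality $1$. Let $K$ of them have cost $1$ and the others cost $\kappa$. Then $\lambda=1$, but every hire is paid $\kappa$.

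For the upper bound, let $S$ be the baseline's team. Every $K$-set $S'$ satisfies

$$\mu(S')-\rho c(S')\le\mu(S)-\rho c(S)\le\mu(S)-\rho K,$$

and the right side is nonnegative. Dividing by $c(S')\ge K$ gives $\lambda\le\mu(S)/K$. The baseline spends at most $K\kappa$ per slot, so it earns at least $\lambda B/\kappa-K$. ∎

## V. Our Off-Line Mechanism

### A. Mechanism Design

Suppose first that the qualities are known and positive. Given the bids, let $S$ be a $K$-set maximizing $\mu(S)/b(S)$, with ties broken in a fixed order, and let $\lambda$ be the maximum. Following Dinkelbach's linearization [16], define the *value* $v_j=\mu_j/\lambda$ and the *deficit* $y_j=b_j-v_j$ of each worker. Then $S$ consists of $K$ workers of smallest deficit, and $y(S)=0$. Put $C=b(S)=v(S)\ge K$.

The next lemma says that when a member raises its bid and stays in the team, the team can only become more expensive.

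**Lemma 2.** *Raise $b_i$ to $b_i'$, and mark the new quantities by primes. If $i\in S'$, then $i\in S$, and:*

1. *$v_i\le v_i'\le v_i\big(1+(b_i'-b_i)/C\big)$;*
2. *there is a bijection $\phi:S\setminus\{i\}\to S'\setminus\{i\}$ with $v'_{\phi(j)}\ge v_j$ and $y'_{\phi(j)}\le y_j$;*
3. *$C'\ge C+b_i'-b_i$ and $y_i'\ge y_i$.*

We next construct the reserve prices. Let $a\ge\kappa$ be the price of filling a vacancy, and define

$$G=G(\kappa,a)=\max_{1\le p\le\kappa}\frac{p}{p-a\ln(1+(p-1)/a)},$$

so that $G(\kappa)=G(\kappa,\kappa)$. Let $p$ be a maximizer, and put $\ell=\ln(1+(p-1)/a)$ and $1/\theta=\ell+e^{-\ell}-a\ell/p$. For $v>0$ and $c\in[1,\kappa]$, set

$$x(v,c)=\theta\int_c^{\max\{c,\;v+a/\theta\}}\frac{du}{Gv+a-\min\{u,\kappa\}},\tag{3}$$

$$g(v,c)=v\,x(v,c),\qquad f(v,c)=c\,x(v,c)+\int_c^\kappa x(v,u)\,du+a\big(1-x(v,c)\big).$$

We will hire a worker of value $v$ and bid $c$ at rate $x$. Then $g$ is the value obtained from its position and $f$ is the amount spent on it.

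**Lemma 3.** *With $y=c-v$, the following hold.*

1. *$\theta\ge1$ and $0\le x\le1$.*
2. *$c\le f\le Gg+\theta y$ and $x\le3g+y$.*
3. *As functions of $(v,y)$, $x$ is nonincreasing in both arguments, while $g$ is nondecreasing in $v$ and nonincreasing in $y$. Also, $g$ is $1$-Lipschitz in $c$.*
4. *$G(\kappa,a)\le\min\{\kappa,\,3+\sqrt{a/2}\}$, and $G(\kappa)\ge\sqrt{\kappa/2}$ for $\kappa\ge4$.*

Both lemmas are proved in Appendix A. The deficits of an optimal team sum to zero, so item 2 bounds the spending on the team by $G$ times the value obtained.

Throughout, let $\varepsilon=B^{-\alpha/(3\alpha+M)}$ and $d=\lceil B^{1/(3\alpha+M)}\rceil$. As in [1], we divide the context space into $d^M$ equal hypercubes.

**Algorithm 1 (off-line mechanism).**

*Exploration.* Ignoring the bids, choose one representative in every occupied hypercube, and add workers if needed to reach $K$. Hire them at price $\kappa$ for $\lceil\varepsilon^{-2}\ln B\rceil$ slots. Estimate each worker's quality by the larger of $\varepsilon$ and the mean reward of its representative.

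*Exploitation.* Treat the estimates as the qualities, and let $B'$ be the remaining budget. Apply one of the following rules, chosen from $(N,K,\kappa)$ alone. Pay according to (1) with equality.

- **Plain rule.** Let $A=B'/\Gamma_K(\kappa)$. Hire $S$ for $\lfloor A/C\rfloor$ slots.

- **Retainer rule** (for $m\ge1$ and $\Lambda=\sqrt D$). Let $k=\min\{m,K\}$, $w=\Lambda+\Lambda^2/K$ and $A=(B'-2K\kappa)/(6\Gamma_K(\Lambda))$. Call $i$ *kept* if $i\in S$ and $b_i\le2v_i+w$. Kept workers are entitled to $T=\lfloor A/C\rfloor$ hires. Workers $1,\dots,K+k$ are *retained*, and are entitled to $T_0=\lceil A/(wk)\rceil$ hires whatever they bid. A worker with both entitlements receives the larger one. The schedule is given in Appendix B.

- **Standby rule** (for $K>\kappa^2$ and $N>\max\{2,\kappa\}K$). Set aside a uniformly random $K$-set of standbys, and compute $S$ among the other workers. Use (3) with $a=\kappa$, and let
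$$Y=\sum_{j\in S}g(v_j,b_j),\qquad A=\frac{(B'-K\kappa)(K-\kappa^2)}{G(\kappa)(K+\kappa)},\qquad T=\frac AY.$$
Run $\lfloor T\rfloor$ slots. Hire $i\in S$ in the first $\lfloor Tx(v_i,b_i)\rfloor$ of them, and fill the vacancies with standbys in a fixed order.

### B. Ratio Analysis

**Theorem 1.** *For all $N\ge K\ge1$ and $\kappa>1$:*

1. *$\gamma_{\rm off}\le\Gamma_K(\kappa)$, with equality if $N=K$ or $K=1$.*
2. *$\Gamma_K(\Lambda)/15\le\gamma_{\rm off}\le12\,\Gamma_K(\Lambda)$.*
3. *If $K>\kappa^2$ and $N>\max\{2,\kappa\}K$, then*
$$\frac{G(\kappa)}{1+\kappa/\sqrt K}\le\gamma_{\rm off}\le G(\kappa)\,\frac{K+\kappa}{K-\kappa^2}\cdot\frac{N}{N-\kappa K}.$$

*Algorithm 1 attains each upper bound with an additive loss $O\big(B^{\frac{2\alpha+M}{3\alpha+M}}\ln B\big)$ that does not depend on $N$. The lower bounds hold even if $\mu$ is known.*

*Proof.* We use two propositions, proved in Appendices B and C.

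**Proposition 2.** *With known positive qualities, each rule hires at least $K$ workers per slot and spends at most $B'$. Its expected reward is at least $\lambda B'/\gamma-O(K\kappa)$, where $\gamma$ is the upper bound of item 1, 2 or 3 for the plain, retainer or standby rule, respectively.*

**Proposition 3.** *The lower bounds in items 1–3 hold even if $\mu$ is known.*

When the retainer rule does not apply, the plain rule gives the upper bound of item 2. This is clear if $\Lambda=\kappa$. Otherwise $m=0$ and $\Lambda^2=\kappa(K+1)$, so $\kappa/K\le(\Lambda/K)^2$. Since

$$K\ln(1+\Lambda/K)\le\Gamma_K(\Lambda),\tag{4}$$

we obtain $\Gamma_K(\kappa)\le1+2K\ln(1+\Lambda/K)\le3\Gamma_K(\Lambda)$.

It remains to account for learning. Exploration costs $O(d^M\varepsilon^{-2}\ln B)=O(\varepsilon B\ln B)$. By Hoeffding's inequality and the Hölder condition, all estimates are accurate to $O(\varepsilon)$ with probability at least $1-2d^M/B^2$. On this event, the estimated optimal quotient is at least $\lambda-O(\varepsilon)$. There are at most $B$ hires, so the true and estimated rewards differ by $O(\varepsilon B)$. The total loss is therefore $O(\varepsilon B\ln B)$. ∎

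### C. Truthfulness and Individual Rationality

**Theorem 2.** *Algorithm 1 is truthful and individually rational for every realization of the rewards and of its random choices. The plain and standby rules can be implemented to have these properties in each slot separately.*

*Proof.* Exploration does not depend on the bids. By Lemma 1, it suffices to show that raising $b_i$ never increases the number of later hires of $i$. We apply Lemma 2.

For the plain rule, $i\in S'$ implies $i\in S$ and $C'\ge C$.

For the retainer rule, $C\ge b_i$ gives $v_i'\le v_ib_i'/b_i$. Hence $b_i'\le2v_i'+w$ implies $b_i\le2v_i+w$. A worker kept at the higher bid is thus kept at the lower bid, for at least as many slots. The entitlement $T_0$ does not depend on the bids.

For the standby rule, the standbys' bids are ignored. For a member with $x_i=x(v_i,b_i)>0$, we have

$$Tx_i=\frac{A}{v_i+Y_{-i}/x_i},\qquad Y_{-i}=\sum_{j\in S\setminus\{i\}}g(v_j,b_j).$$

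By Lemmas 2 and 3, raising $b_i$ while remaining in the team does not decrease $v_i$ or $Y_{-i}$, and does not increase $x_i$.

Under the plain and standby rules, the *set* of slots given to $i$ shrinks as $b_i$ rises. Paying each hire its critical bid implements (1) and is truthful and individually rational slot by slot. Under the retainer rule, we divide the payment (1) evenly among the worker's hires. ∎

## VI. Our On-Line Mechanism

### A. Design of the On-Line Mechanism

On-line, shortening the campaign no longer reduces rents, because the current workers leave anyway. We therefore rely on reserve prices and fill vacancies by lottery. A rejected worker may win this lottery, which raises the payments to accepted workers. The analysis shows that this lifts the effective price of a vacancy from $\kappa$ to $D$.

**Algorithm 2 (on-line mechanism).** Let $n=\lceil\varepsilon B\rceil$, and use (3) with $a=D$.

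*Exploration.* For $2n$ slots, hire the whole pool at price $\kappa$. In each of the first $n$ slots, record the reward of the lowest-indexed worker in every occupied hypercube. On each hypercube, let $\hat\mu$ be the larger of $\varepsilon$ and the recorded mean, or $\varepsilon$ if there is no record. Let $\hat\lambda$ solve (2) with $\hat\mu$ in place of $\mu$ and the average over the next $n$ pools in place of the expectation.

*Exploitation.* While the remaining budget is at least $N\kappa$, take the next pool and proceed as follows.

1. Set $v_i=\hat\mu(s_i)/\hat\lambda$ and $y_i=b_i-v_i$.
2. Draw reserves $z_i\in\{0\}\cup[1,\kappa]$ with $\Pr[z_i\ge c]=x(v_i,c)$ for $c\in[1,\kappa]$. Call $i$ *eligible* if $b_i\le z_i$.
3. List the eligible workers by increasing deficit, with ties broken by index. After them, list the others according to an independent uniform permutation of the pool.
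4. Hire the first $K$ workers on the list, and every eligible worker with negative deficit.
5. Pay each hired worker the supremum of the bids at which it would be hired under the same random draws.

### B. Ratio Analysis of the On-Line Mechanism

**Theorem 3.** *For all $N\ge K\ge1$ and $\kappa>1$,*

$$\max\Big\{G(\kappa),\ \frac{\Lambda}{39},\ \frac{\kappa}{m+2}\Big\}\le\gamma_{\rm on}\le G(\kappa,D)+\frac{3\kappa}{m+1}.$$

*In particular, $\gamma_{\rm on}=\Theta(\Lambda+\kappa/(m+1))$, and $\gamma_{\rm on}\to G(\kappa)$ as $N/K\to\infty$. For fixed $N$, Algorithm 2 attains the upper bound with additive loss $O\big(B^{\frac{2\alpha+M}{3\alpha+M}}\big)$.*

*Proof.* Let $\gamma$ be the stated upper bound, and put $W(\nu)=\max_{|S|\ge K}(\hat\mu(S)-\nu b(S))$. The following propositions are proved in Appendices D and E.

**Proposition 4.** *For every pool, in expectation over the draws of an exploitation slot,*

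$$\hat\lambda\,\mathbb E[\text{payment}]\le\gamma\,\mathbb E[\hat\mu(\text{hired set})]-\Big(\theta+\frac{\kappa}{m+1}\Big)W(\hat\lambda).$$

**Proposition 5.** *The three lower bounds hold even if $\mu$ and the pool distribution are known.*

We first bound the estimation errors. Let $\mathrm{err}$ be the expectation of $\sum_i|\hat\mu(s_i)-\mu(s_i)|$ over a fresh pool. Let $\pi_Q$ be the probability that hypercube $Q$ is occupied, and let $n_Q\sim\mathrm{Bin}(n,\pi_Q)$ be its number of records. The expected maximum error on $Q$ is at most

$$O(\varepsilon)+\mathbb E(1+n_Q)^{-1/2}\le O(\varepsilon)+(n\pi_Q)^{-1/2}.$$

Since $\sum_Q\pi_Q\le N$, the Cauchy–Schwarz inequality gives $\mathbb E[\mathrm{err}]=O(\varepsilon+\sqrt{d^M/n})=O(\varepsilon)$.

Let $\Phi(\nu)$ be the mean of $W(\nu)$ over a fresh pool, and let $\Phi_n$ be the empirical mean whose root is $\hat\lambda\in(0,1]$. Both functions have slopes in $[-N\kappa,-K]$. By (2), $|\Phi(\lambda)|\le\mathrm{err}$. Also, $\mathbb E|\Phi_n(\lambda)-\Phi(\lambda)|=O(n^{-1/2})=O(\varepsilon)$. Hence $\mathbb E|\hat\lambda-\lambda|$ and $\mathbb E|\Phi(\hat\lambda)|$ are both $O(\varepsilon)$.

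Now average Proposition 4 over the pool. Given the history, every exploitation slot satisfies

$$\gamma\,\mathbb E[\text{reward}]\ge\lambda\,\mathbb E[\text{payment}]-\Delta,$$

where $\Delta\ge0$ depends only on the exploration and $\mathbb E\Delta=O(\varepsilon)$. Whether a slot is run is decided before its pool is seen. There are at most $B$ such slots, and together they spend at least $B-(2n+1)N\kappa$. Summing gives an expected reward of at least $\lambda B/\gamma-O(\varepsilon B)$.

Finally, Lemma 3 gives $G(\kappa,D)\le4\Lambda$, and $D\to\kappa$ as $N/K\to\infty$. ∎

### C. Truthfulness and Individual Rationality of the On-Line Mechanism

**Theorem 4.** *Algorithm 2 is truthful and individually rational in every slot, for every realization of its draws.*

*Proof.* During exploration, a worker's bid affects neither its hiring nor its payment. Afterwards, values and reserves do not depend on the current bids. Lowering a bid preserves eligibility and a negative deficit, and never moves the worker down the list. The allocation is therefore monotone, and step 5 is the payment (1). ∎

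## VII. Numerical Values

Evaluating the formula gives $G(2)\approx1.68$, $G(5)\approx2.44$ and $G(100)\approx7.91$. The on-line experiments of [1] use $\kappa=5$, $N=200$ and $K=10$. For these parameters, Theorem 3 gives

$$2.43\le\gamma_{\rm on}\le2.56,$$

while the baseline and CACI have ratio at least $5$. These are worst-case guarantees. We have not run simulations.

## VIII. Conclusion

We have determined how well the $K$-WIN problem can be solved truthfully. Second-price mechanisms can lose the whole cost range $\kappa$. Reserve prices backed by a massive crowd reduce the loss to $G(\kappa)\approx\sqrt{\kappa/2}$. This is the optimal limit on-line, and also off-line for large $K$. Learning the qualities changes only a lower-order term.

The exact constants for intermediate crowd sizes remain open. We also do not know whether the guarantee of the retainer rule, which is truthful for total utility, can be attained with truthfulness in each slot separately.

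## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The team $S'$ was strictly cheaper before the change, so $\lambda'<\lambda$. If $i\notin S$, the team $S$ would still attain $\lambda$. Hence $i\in S$. Item 1 follows from $1/\lambda=C/\mu(S)$ and $1/\lambda'\le(C+b_i'-b_i)/\mu(S)$.

Let $\phi$ fix the common members and pair $S\setminus S'$ with $S'\setminus S$ arbitrarily. For such a pair $(j,j')$, we have $y_j\le y_{j'}$ and $y'_{j'}\le y'_j$. Adding these gives

$$(1/\lambda'-1/\lambda)(\mu_{j'}-\mu_j)\ge0.$$

Thus $\mu_{j'}\ge\mu_j$, and then $y_j\le y_{j'}$ gives $b_{j'}\ge b_j$. All values rise, and all deficits other than $y_i$ fall. So $v'_{j'}\ge v_j$ and $y'_{j'}\le y'_j\le y_j$, which proves item 2. Summing the bids, and using $y(S)=y'(S')=0$, proves item 3. ∎

*Proof of Lemma 3.* The maximizer $p$ exceeds $1$ and maximizes $\ell/p$, because $1/G=1-a\ell/p$. Since $d\ell/dp=e^{-\ell}/a$, the number $\zeta=e^{-\ell}-a\ell/p$ satisfies

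$$\zeta\ge0,\qquad\zeta(\kappa-p)=0,\qquad 1/\theta=\ell+\zeta,\qquad e^{-\ell}+1/G=1+\zeta.$$

As $a\ge p$, we have $0<1/\theta\le e^{-\ell}\le1$. Moreover,

$$0\le\frac1\theta-\frac1G=e^{-\ell}-1+\ell\le e^\ell-1-\ell\le\frac{1+a(e^\ell-1-\ell)}{p}=\frac1G.$$

Hence $1\le\theta\le G\le2\theta$.

*Item 1.* It suffices to show $x(v,1)\le1$. Put $c_0=v+a/\theta$, $c_1=\min\{c_0,\kappa\}$ and $U=Gv+a-c_1>0$. We may assume $c_0>1$. The tangent inequality $\ln u\le\ell-1+ue^{-\ell}$ gives

$$\frac{x(v,1)}\theta=\ln\frac{Gv+a-1}{U}+\frac{c_0-c_1}{U}\le\ell-1+\frac{(Gv+a-1)e^{-\ell}+c_0-c_1}{U}.$$

Using $(a-1)e^{-\ell}=a-pe^{-\ell}$, the last numerator equals $(1+\zeta)U+\zeta(c_1-p)$. Since $\zeta(c_1-p)\le\zeta(\kappa-p)=0$, we get $x(v,1)/\theta\le\ell+\zeta=1/\theta$.

*Item 2.* By item 1, there is a random variable $Z$ with density $\theta/(Gv+a-\min\{u,\kappa\})$ on $[1,c_0]$ and its remaining mass at $0$. For $z=\min\{Z,\kappa\}$,

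$$x=\Pr[z\ge c],\qquad f=\mathbb E\big[z\,\mathbb I(z\ge c)\big]+a\Pr[z<c]\ge c.\tag{5}$$

By the choice of density,

$$Gg+a-f=\mathbb E\big[(Gv+a-z)\,\mathbb I(z\ge c)\big]=\theta\max\{c_0-c,0\}\ge a-\theta y.$$

So $f\le Gg+\theta y$. In particular, $\max\{-y,0\}\le Gg/\theta\le2g$, and

$$x\le cx=g+yx\le g+y+\max\{-y,0\}\le3g+y.$$

*Item 3.* Substitute $u=v+\sigma$ in (3). The range becomes $y\le\sigma\le a/\theta$, and the denominator becomes

$$\max\{(G-1)v+a-\sigma,\ Gv+a-\kappa\}.$$

This is nondecreasing in $v$. Its quotient by $v$ is nonincreasing in $v$, because $\sigma\le a$ and $\kappa\le a$. The monotonicity claims follow. The denominator is at least $Gv$, so $|\partial g/\partial c|\le\theta/G\le1$.

*Item 4.* With $\sigma=(p-1)/a$, the quotient defining $G$ is

$$\frac{1+a\sigma}{1+a(\sigma-\ln(1+\sigma))},\qquad\text{where}\qquad\frac{\sigma^2}{2(1+\sigma)}\le\sigma-\ln(1+\sigma)\le\frac{\sigma^2}2.$$

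It is at most $p\le\kappa$. It is also at most $1+(a\sigma+a\sigma^2)/(1+a\sigma^2/2)\le3+\sqrt{a/2}$. For $a=\kappa\ge4$, the choice $\sigma=\sqrt{2/\kappa}$ is admissible and gives at least $\sqrt{\kappa/2}$. ∎

## Appendix B. Proof of Proposition 2

*Plain rule.* By Lemma 2, a member who raises its bid to $u$ receives at most $A/(C+u-b_i)$ hires. The payments (1) therefore total at most

$$A+\sum_{i\in S}\int_{b_i}^\kappa\frac{A\,du}{C+u-b_i}\le A\,\Gamma_K(\kappa)=B'.$$

The reward is $\lfloor A/C\rfloor\mu(S)\ge\lambda A-K$.

*Retainer rule.* Let $V$ members of $S$ fail to be kept. Each of them has $b_i>w$ and $v_i<b_i/2$. Thus $V\le C/w$, and the kept members have total value at least $C/2$. The reward is at least $\lambda A/2-K$.

If $T_0\ge T$, let every worker start in the first slot. The retained workers then fill all $T_0$ slots. If $T_0<T$, hire the kept members in all $T$ slots. At least $k$ retained workers are not kept. Lay their hires end to end modulo $T$, as in McNaughton's rule [17]. No worker appears twice in a slot. Since $kT_0\ge A/w\ge VT$, every slot receives at least $V$ of these hires.

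For a kept member $i$, let $b_i+C\delta_i$ be the supremum of the bids at which it stays kept. Put $\delta_i=0$ for the other members. Then $\delta_i\le\kappa/K$, and Lemma 2 gives $C\delta_i\le2v_i(1+\delta_i)+w$. Using $1\le\kappa\le\Lambda^2$,

$$\sum_{i\in S}\delta_i\le2(1+\kappa/K)+w\le3\Lambda+3\Lambda^2/K.$$

By concavity, $\sum_i\ln(1+\delta_i)\le3K\ln(1+\Lambda/K)$.

The payment (1) for the maximum of two entitlements is at most the sum of their separate payments. The entitlements of kept workers cost at most $A+A\sum_i\ln(1+\delta_i)$. Since $\kappa(K+k)/k\le2D=2\Lambda^2$, the retainers cost at most

$$\kappa(K+k)T_0\le\frac{2A\Lambda}{1+\Lambda/K}+2K\kappa\le2AK\ln(1+\Lambda/K)+2K\kappa.$$

By (4), the total is at most $6A\Gamma_K(\Lambda)+2K\kappa=B'$.

*Standby rule.* Summing item 2 of Lemma 3 over $S$ gives

$$K\le\sum_{i\in S}f(v_i,b_i)\le GY.$$

In particular, $Y\ge K/G>\kappa$. Suppose member $i$ raises its bid to $u$ and remains in the team. Lemmas 2 and 3 give

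$$Y'\ge Y-g(v_i,b_i)+g(v_i,u)\ge Y-\kappa,$$

$$x(v_i',u)\le x\big(v_i,\,u-(v_i'-v_i)\big)\le x\big(v_i,\max\{b_i,\,u-\kappa v_i/C\}\big).$$

The last expression has integral at most $\kappa v_i/C+\int_{b_i}^\kappa x(v_i,u)\,du$ over $[b_i,\kappa]$. Member $i$ leaves at most $T(1-x(v_i,b_i))+1$ vacancies, each filled at price $\kappa$. The total payment is therefore at most

$$\frac{A}{Y-\kappa}\Big(\sum_{i\in S}f(v_i,b_i)+\kappa\Big)+K\kappa\le A\,\frac{GY+\kappa}{Y-\kappa}+K\kappa\le AG\,\frac{K+\kappa}{K-\kappa^2}+K\kappa=B'.$$

The reward is at least $\tilde\lambda A-K$, where $\tilde\lambda$ is the optimal quotient without the standbys. To bound $\tilde\lambda$, take an optimal team of the whole crowd. Suppose the standbys contain a fraction $\omega$ of its quality and a fraction $\omega'$ of its members. Replace these members by other non-standbys, which is possible as $N\ge2K$. This gives

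$$\tilde\lambda\ge\lambda\,\frac{1-\omega}{1+(\kappa-1)\omega'}\ge\lambda\big(1-\omega-(\kappa-1)\omega'\big).$$

Both fractions have mean $K/N$, so $\mathbb E\tilde\lambda\ge\lambda(1-\kappa K/N)$. ∎

## Appendix C. Proof of Proposition 3

Fix a mechanism of ratio $\gamma$. We suppress $o(B)$ terms, which are uniform over instances.

Suppose first that all workers have the same context and quality $1$. Randomly relabeling the workers preserves all the hypotheses, so we may assume that the mechanism is symmetric. For an integer $1\le j\le(K+1)/2$ and $u\in[1,\kappa]$, consider three profiles, described by their numbers of workers:

| Profile | Cost $1$ | Cost $u$ | Cost $\kappa$ |
|---|---|---|---|
| $\mathbf c^0$ | $K-j$ | $j$ | $m$ |
| $\mathbf c^1$ | $K-j+1$ | $j-1$ | $m$ |
| $\mathbf c^2$ | $K-j+1$ | $j$ | $m-1$ |

If $m=0$, put $\mathbf c^2=\mathbf c^1$. Let $P^0,P^1,P^2$ be the expected total payments at these profiles. At $\mathbf c^0$, let $H$ be the expected total number of hires, and let $h=h(u)$ be that of one worker in the middle column.

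**Lemma 4.** *We have $P^1\ge(K-j+1)uh$ and*

$$H\le Kh+\frac{K}{jD}(P^0+2P^2).$$

*If $m=0$, then $H\le Kh$.*

*Proof.* Let $h'$ be the expected number of hires of a worker in the last column of $\mathbf c^0$, with $h'=0$ if $m=0$. Each slot has at least $K$ hires, of which at most $K-j$ come from the first column. Hence $jh+mh'\ge jH/K$.

A worker of cost $1$ in $\mathbf c^1$ can produce $\mathbf c^0$ by bidding $u$. By Lemma 1, it is paid at least $uh$. Similarly, $P^2\ge(K-j+1)\kappa h'\ge(K+1)\kappa h'/2$. Also, $P^0\ge m\kappa h'$. Thus $P^0+2P^2\ge(N+1)\kappa h'\ge Dmh'$, and the claims follow. ∎

*The case $N=K$.* Take $j=1$. Then $\mathbf c^1$ does not depend on $u$, and (1) gives

$$B\ge P^1\ge K\Big(h(1)+\int_1^\kappa h(u)\,du\Big).\tag{6}$$

The guarantee at $\mathbf c^0$ gives $H/K\ge B/(\gamma(K+u-1))$. Both of these facts hold for every $m$. For $m=0$, we have $h\ge H/K$, so (6) yields $\gamma\ge\Gamma_K(\kappa)$.

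*Item 2.* The claim is trivial for $\Lambda<2$. If $\Lambda>K$, take $j=1$. Lemma 4 gives

$$h(u)\ge\frac{B}{\gamma(K+u-1)}-\frac{3B}{D}.$$

Restricting the integral in (6) to $[1,\Lambda]$ yields $1\ge\Gamma_K(\Lambda)/\gamma-3K\Lambda/D$. Since $K\Lambda\le\Lambda^2\le D$, we get $\gamma\ge\Gamma_K(\Lambda)/4$.

If $2\le\Lambda\le K$, take $u=\Lambda$ and $j=\lceil K/\Lambda\rceil$. The cheapest team at $\mathbf c^0$ costs at most $3K$, so

$$\frac{B}{3\gamma}\le H\le\frac{2B}\Lambda+\frac{3B\Lambda}{D}\le\frac{5B}\Lambda.$$

Thus $\gamma\ge\Lambda/15\ge\Gamma_K(\Lambda)/15$.

The remaining instances have $K$ *good* workers of quality $\mu_0=\min\{1,L\}$. All other workers have quality $0$ and cost $\kappa$. Such qualities arise from the Hölder function that is $\mu_0$ times the first coordinate.

*The case $K=1$.* The good worker must receive at least $B/(\gamma u)$ hires at cost $u$. Applying (1) at cost $1$ gives $\gamma\ge1+\ln\kappa$.

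*Item 3.* Let $p$ attain $G=G(\kappa)$. Draw the good workers' costs independently with distribution function

$$F(c)=\frac{\kappa}{\kappa+p-c},\qquad1\le c\le p,$$

which has an atom at $1$. The mean cost is $p-\int_1^pF=p/G$. On $(1,p)$, we have $c+F(c)/F'(c)=\kappa+p$.

Take expectations in (1) and exchange the order of integration. The expected payment is at least the expected total obtained by charging each hire as follows: $1$ for a good worker of cost $1$, $\kappa+p$ for any other good worker, and $\kappa$ for a worker of quality $0$.

Let $n_1$ be the number of good workers of cost $1$. In every slot that is run, the total charge minus $p$ times the number of good hires is at least

$$\xi=\kappa(K-n_1)-(p-1)n_1.$$

Since $n_1\sim\mathrm{Bin}(K,F(1))$, we have $\mathbb E\xi=0$ and $\operatorname{Var}\xi=K\kappa(p-1)\le K\kappa^2$. Summing over the slots gives

$$B\ge\frac{p}{\mu_0}\,\mathbb E[\text{reward}]+\mathbb E\sum_{\text{slots run}}\xi.\tag{7}$$

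At most $B/K$ slots are run, so the last term is at least $-B\kappa/\sqrt K$. The expected reward is thus at most $\mu_0B(1+\kappa/\sqrt K)/p$. By Jensen's inequality, $\mathbb E\lambda\ge\mu_0G/p$. Therefore $\gamma\ge G/(1+\kappa/\sqrt K)$. ∎

## Appendix D. Proof of Proposition 4

Let $S$ contain the $K$ workers of smallest deficit, with ties broken by index, together with all workers of negative deficit. Then $\hat\lambda\,y(S)=-W(\hat\lambda)$.

Fix the reserves, and let $V$ members of $S$ be ineligible. Every eligible member of $S$ is hired, and these members precede all other workers on the list. There are therefore at most $V$ other hires, each paid at most $\kappa$.

An eligible $i\in S$ is paid at most $z_i$, unless it would also be hired when ineligible. Let $N_e\ge K-V$ be the total number of eligible workers. The exception requires $N_e\le K$, and then has probability

$$\frac{K-N_e+1}{N-N_e+1}\le\frac{V+1}{m+1}.$$

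In that case, the number of eligible members is $|S|-V\le K$. So the expected number of exceptions is at most $(KV+|S|-V)/(m+1)$, and each is paid at most $\kappa$.

Since $\kappa(1+K/(m+1))=D$, the expected payment given the reserves is at most

$$\sum_{i\in S}z_i\,\mathbb I(z_i\ge b_i)+DV+\frac{\kappa(|S|-V)}{m+1}.$$

Averaging over the reserves, and using (5) and Lemma 3, gives

$$\mathbb E[\text{payment}]\le\sum_{i\in S}\Big(f(v_i,b_i)+\frac{\kappa\,x(v_i,b_i)}{m+1}\Big)\le\gamma\sum_{i\in S}g(v_i,b_i)+\Big(\theta+\frac{\kappa}{m+1}\Big)y(S).$$

Multiply by $\hat\lambda$, and note that $\hat\lambda\sum_{i\in S}g(v_i,b_i)\le\mathbb E[\hat\mu(\text{hired set})]$. ∎

## Appendix E. Proof of Proposition 5

Call a slot *reached* if the campaign has not ended before it. This event is independent of the slot's pool. At most $B+1$ slots are reached, and all but the last are run.

*The bound $G(\kappa)$.* Draw every pool from the distribution used for item 3 in Appendix C. Applying Lemma 1 in each slot gives (7) again, now with independent copies of $\xi$. Their sum over the reached slots has mean zero, and the last term is at most $K\kappa$. The expected reward is therefore at most $\mu_0(B+K\kappa)/p$. Hiring the good workers shows that $\lambda\ge\mu_0G(\kappa)/p$.

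For the other two bounds, give all workers the same context and quality $1$. Draw the profiles $\mathbf c^0,\mathbf c^1,\mathbf c^2$ with probabilities $\pi_0,\pi_1,\pi_2$, each in random order. Relabeling every pool at random, we may again assume symmetry.

For any profile $\mathbf c$, let $X_i(\mathbf c)$ be the expected sum, over the reached slots, of the allocation that $i$ would receive if the pool in that slot were $\mathbf c$. Define $P_i(\mathbf c)$ likewise. These sums inherit truthfulness, individual rationality and the counting inequality in the proof of Lemma 4. So Lemma 4 applies to them. If $\tau$ is the expected number of reached slots, then

$$\pi_0P^0+\pi_1P^1+\pi_2P^2\le B,\qquad H\ge K(\tau-1/\pi_0).\tag{8}$$

The second inequality holds because at most one reached slot is not run.

*The bound $\Lambda/39$.* We may assume $\Lambda\ge2$. Take

$$u=\Lambda,\qquad j=\lceil K/\Lambda\rceil,\qquad\pi_0=\frac{K}{3j\Lambda}\le\frac13,\qquad\pi_1=\pi_2=\frac{1-\pi_0}2.$$

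The cheapest team costs at most $K+j\Lambda$ at $\mathbf c^0$ and at most $2K$ at the other profiles. Its mean cost is at most $3K$, so $\lambda\ge1/3$. Since $K/(jD)\le3\pi_0/\Lambda$, Lemma 4 and (8) give

$$H\le\frac{6\pi_1P^1+3\pi_0P^0+6\pi_2P^2}{\Lambda}\le\frac{6B}{\Lambda}.$$

Each pool has at most $K+1$ workers of cost below $\kappa$. The expected reward is therefore at most $2K\tau+B/\kappa\le13B/\Lambda+O(1)$. Hence $\gamma_{\rm on}\ge\Lambda/39$.

*The bound $\kappa/(m+2)$.* Take $j=1$, $u=\kappa$ and $\pi_2=0$. At $\mathbf c^0$, every slot that is run hires one of the $m+1$ workers of cost $\kappa$. Thus $(m+1)h\ge\tau-1/\pi_0$. By Lemma 4 and (8), $B\ge(1-\pi_0)K\kappa h$. The expected reward is at most

$$K\tau+\frac B\kappa\le\Big(\frac{m+1}{1-\pi_0}+1\Big)\frac B\kappa+\frac K{\pi_0},$$

whereas $\lambda\ge1/(1+\pi_0\kappa)$. Letting $B\to\infty$ and then $\pi_0\to0$ completes the proof. ∎
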